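# Fixed point continuation with a Monte Carlo SVD for matrix completion: recovery with a random start and dither, stagnation from zero

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm FPCA of Ma, Goldfarb and Chen replaces each singular value decomposition in a shrinkage iteration by the SVD of a few randomly drawn columns. Its convergence was left open. We study it for an $n\times n$ matrix whose rank, condition number and incoherence are polylogarithmic in $n$, observed on one sparse random set of entries. From the zero matrix, with the published number of columns and a polylogarithmic truncation rank, FPCA stagnates for all sample sizes between $n\,\mathrm{polylog}\,n$ and $n^{3/2}/\mathrm{polylog}\,n$. Our main theorem removes this obstruction without changing the SVD routine. We truncate at the true rank, start from a small random matrix independent of the data, and add a perturbation of scale $n^{-10}$ polylogarithmically many times. Then $n\,\mathrm{polylog}\,n$ entries and $\mathrm{polylog}\,n$ columns per iteration suffice: with high probability the error obeys a geometrically decreasing bound throughout the first $n^{10}$ iterations. No spectral initialization, sample splitting or incoherence penalty is used. The proof rests on a bound for row and column norms and on the monotonicity of Bregman distances of the nuclear norm.

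**Keywords.** Matrix completion · Fixed point continuation · Monte Carlo SVD · Bregman distances · Random initialization

**AMS subject classification.** 65K05, 65F55, 90C26, 68W20

## 1 Introduction

Let $M\in\mathbb R^{n\times n}$ have rank $r$, and let $P_\Omega$ set to zero the entries outside an index set $\Omega$. In matrix completion one tries to find $M$ by solving
$$\min\ \operatorname{rank}(X)\quad\text{s.t.}\quad P_\Omega(X)=P_\Omega(M).$$
Ma, Goldfarb and Chen [1] proposed to alternate a gradient step with shrinkage of the singular values. Their algorithm FPCA computes the shrinkage from $c$ uniformly sampled columns, using the Linear Time SVD of [3]. It was the most successful method in their experiments, and they ended by asking for a proof of its convergence.

The difficulty is that the approximation error can be much larger than the step. If a fraction $\delta$ of the entries is known, a gradient step moves a relative distance of about $\delta$ towards $M$. Column sampling perturbs the iterate by about $\sqrt{\delta/c}$. When $\delta n$ and $c$ are polylogarithmic, the second quantity exceeds the first by a factor of almost $\sqrt n$.

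### 1.1 Connections to earlier work

Nuclear norm minimization recovers incoherent matrices from few entries [4], and the optimal order $\vartheta nr\log n$ for incoherence $\vartheta$ is now known [5, 6]. Nonconvex methods also have guarantees when they use accurate SVDs or a data-dependent initialization [7–9]. We do not improve these sample bounds. Our question is what an iteration can do when it extracts all its singular vectors from a fresh handful of columns.

Goldfarb and Ma [2] analyzed a version of FPCA with an exact truncated SVD. Becker, Cevher and Kyrillidis [10] allowed a sufficiently accurate randomized SVD. Both papers assume a restricted isometry property, which entry sampling does not have.

Convergence from a small random start is known for factored gradient descent on symmetric positive semidefinite completion problems [11, 12], by leave-one-out arguments. For general matrices, the landscape results of [13] use an explicit penalty on row norms.

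### 1.2 Results

Let $L$ bound $\log n$, the rank, the condition number and the incoherence of $M$, as in Assumption A below.

Theorem 1 concerns FPCA with step size one, known rank, shrinkage parameter tending to zero, a random start and a very small dither. It needs only that $\delta n$, $c$ and $1/\delta$ exceed a fixed power of $L$. It gives linear convergence, at rate $e^{-\delta/4}$ per iteration, for $n^{10}$ iterations. We know of no earlier recovery theorem for this Monte Carlo iteration.

Theorem 2 explains why we change the starting point. Under the same size conditions, if $\delta c\le L^{-13}$ and at most $L$ singular vectors are kept, the iterates started at zero stay near zero.

Several ingredients are borrowed. The limiting flow is that of dynamical low-rank approximation [15], and random starts for Riemannian gradient descent were studied in [16]. The coupling of two runs near a saddle point is due to Jin et al. [14]. The use of the spectral gap of $\Omega$ follows [17]. What makes a global analysis possible here is Lemma 2, which expands the sampled step, together with the two estimates in Lemmas 4 and 6.

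### 1.3 Outline and notation

**Outline.** Section 2 gives the algorithm and assumptions. Section 3 analyzes one iteration, and Section 4 follows row norms and Bregman distances along the run. Section 5 proves convergence, and Section 6 treats the zero start.

**Notation.** We write $Z_i$ for the $i$th row of $Z$, $|\cdot|$ for the Euclidean norm, $\circ$ for the entrywise product and $Z^\dagger$ for the pseudoinverse. A rank $r$ matrix $X$ has SVD
$$X=H\,\mathrm{Diag}(\sigma)K^\top=\sum_{i\le r}\sigma_ih_iq_i^\top .$$
We put $P=HH^\top$, $Q=KK^\top$, $P^\perp=I-P$, $Q^\perp=I-Q$, and
$$\mathcal P_X(Z)=Z-P^\perp ZQ^\perp,\qquad M_X=P^\perp MQ^\perp,\qquad f(X)=\mathcal P_X(M-X)=M-X-M_X .$$
A tilde marks the corresponding objects for a second matrix $\tilde X$.

## 2 FPCA with a random start

Let $S\in\mathbb R^{n\times c}$ have columns $\sqrt{n/c}\,e_{j_t}$, where $j_1,\dots,j_c$ are independent and uniform. Then $\Pi=SS^\top$ has mean $I$. One iteration of FPCA with step size one is
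$$Y=X+P_\Omega(M-X),\qquad C=YS,\qquad X^+=H'\,\mathrm{Diag}\big((1-\mu/\sigma_t(C))_+\big)H'^\top Y. \tag{2.1}$$
Here $H'$ contains the $k_s$ leading left singular vectors of $C$, and directions with $\sigma_t(C)=0$ are dropped. A new $S$ is drawn at every iteration, while $\Omega$ never changes.

**Assumption A.** The matrix $M=U\Sigma V^\top$ has rank $r$ and is scaled so that $\|M\|_2=1$. The integer $L$ satisfies
$$L\ge\max\{r,\ 1/\sigma_r(M),\ \log n,\ n\max_i|U_i|^2,\ n\max_j|V_j|^2\}.$$
Each index pair belongs to $\Omega$ independently with probability $\delta$. For a sufficiently large absolute constant $C_0$ and a number $s$, we have $n\ge C_0$, $c\le n$ and
$$0<s\le L^{-40},\qquad \omega:=\max\{\delta,\ 1/(\delta n),\ 1/c\}\le s^{C_0}.$$

> **Algorithm: FPCA with a random start and dither**
>
> - Set $X^0=sH_0K_0^\top$, where $H_0,K_0$ are independent, uniformly distributed $n\times r$ matrices with orthonormal columns. Set $\ell=\lceil L^6s/\delta\rceil$.
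> - **for** $k=0,1,\dots$ **do**
>   - Choose $\mu_k\in[0,2\delta e^{-k/L}]$ by any rule based on the past.
>   - Compute $X^{k+1}$ from $X^k$ by (2.1) with $k_s=r$ and $\mu=\mu_k$.
>   - If $k+1\in\{\ell,2\ell,\dots,L^{24}\ell\}$, add $n^{-10}GK^\top$ to $X^{k+1}$. Here $K$ holds its right singular vectors and $G$ is a new standard Gaussian matrix.

The continuation schedule of [1], with final value $\bar\mu=0$ and at most $L$ iterations per stage, is admissible by Lemma 1.

We write $a\lesssim b$ if $a\le s^{-C}b$ for an absolute constant $C$ that does not depend on $C_0$. The constant $C_0$ is chosen last. Thus a quantity that is $\lesssim\sqrt\omega$ is smaller than every fixed power of $s$ used below, and $L$ exceeds every absolute constant used below. A matrix with $n$ rows is *flat* if all its rows have norm $\lesssim n^{-1/2}$.

We use the following standard results.

- *Matrix Bernstein inequality* [18]. A sum of independent centered matrices of size at most $n$, with norms at most $b$ and matrix variance at most $v$, has norm at most $C(\sqrt{v\log n}+b\log n)$ with probability at least $1-n^{-40}$.
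- *Freedman's inequality* [19]. The same bound holds for the maximum of a scalar martingale with increments at most $b$ and total conditional variance at most $v$.
- *Wedin's theorem* [20]. If $\sigma_r(Z)-\sigma_{r+1}(\tilde Z)\ge g>0$, the leading rank $r$ left singular projectors of $Z$ and $\tilde Z$ differ by at most $2\|Z-\tilde Z\|/g$, in the spectral and in the Frobenius norm.

For matrices $X,\tilde X$ of rank $r$ and $\Delta=X-\tilde X$, we also have the identities (see [21])
$$\begin{aligned}
P-\tilde P&=\tilde P^\perp\Delta X^\dagger+\tilde X^{\dagger\top}\Delta^\top P^\perp,\\
Q-\tilde Q&=X^\dagger\Delta\tilde Q^\perp+Q^\perp\Delta^\top\tilde X^{\dagger\top},\\
X^\dagger-\tilde X^\dagger&=-X^\dagger\Delta\tilde X^\dagger+X^\dagger X^{\dagger\top}\Delta^\top\tilde P^\perp+Q^\perp\Delta^\top\tilde X^{\dagger\top}\tilde X^\dagger .
\end{aligned}\tag{2.2}$$

Let $B=P_\Omega(M)$ and $\Xi_{ij}=\mathbf 1_{(i,j)\in\Omega}-\delta$.

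**Lemma 1.** *With probability at least $1-n^{-10}$, every row and column of $\Omega$ has at most $2\delta n$ elements, and*
$$\|\Xi\|_2\lesssim\sqrt{\delta n},\qquad \|B\|_2\le2\delta,\qquad \|B\|_F^2\ge\delta/2,$$
$$\max_i\Big\|\sum_j\Xi_{ij}V_j^\top V_j\Big\|_2+\max_j\Big\|\sum_i\Xi_{ij}U_i^\top U_i\Big\|_2\lesssim\sqrt{\delta/n}\le\delta\sqrt\omega. \tag{2.3}$$

*Proof.* Apply Bernstein's inequality. For the row counts, the column counts and $\Xi$, take $(b,v)=(1,\delta n)$. For $B-\delta M$ and (2.3), take $(L/n,\delta L/n)$. For $\|B\|_F^2$, whose mean is at least $\delta$, take $(L^2/n^2,\delta L^3/n^2)$. ∎

From now on $\Omega$ is fixed and has these properties. Every row and column of $B$ then has squared norm at most $2\delta L^2/n$.

## 3 One iteration with an approximate SVD

**Definition 1.** A matrix $X$ is *regular* if it has rank $r$, $\sigma_r(X)\ge s/4$, and all its rows and columns have norm at most $L^2/\sqrt n$.

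The matrix $M$ is regular. If $X$ is regular, then $H,K,P,Q$ are flat. The residual $N=P_\Omega(M-X)$ has entries $\lesssim1/n$. Hence its rows and columns have $\ell_1$ norm $\lesssim\delta$ and Euclidean norm $\lesssim\sqrt{\delta/n}$, and $\|N\|_2\lesssim\delta$.

In this section $X,\tilde X$ are regular, $\Delta=X-\tilde X$ and $\rho=\|\Delta\|_F$. Since $\Delta=\Delta Q-\tilde XQ^\perp$, we can write
$$\Delta=aK^\top+\tilde Hb^\top,\quad \|a\|_F,\|b\|_F\le\rho,\qquad\text{and so}\qquad\|N-\tilde N\|_F\lesssim\sqrt\delta\,\rho. \tag{3.1}$$
By the Cauchy–Schwarz inequality in each row,
$$\|ZA\|_F\lesssim\sqrt\delta\,\|Z\|_F\quad\text{if $Z$ or $Z^\top$ is supported on $\Omega$ and $A$ is flat.} \tag{3.2}$$

Let $m_i=\#\{t:(i,j_t)\in\Omega\}$, so that $\mathbb E\,m_i\le2\delta c$. We call $S$ *good for $X$* if
$$\|Q(\Pi-I)Q\|_2+\|V^\top(\Pi-I)V\|_2\lesssim\sqrt\omega,\qquad \max_im_i\lesssim1+\delta c .$$
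By Bernstein's inequality, the implied constants can be fixed so that this has probability at least $1-n^{-30}$.

A squared spectral norm is at most the product of the largest absolute row sum and the largest absolute column sum. So for good $S$,
$$\|NS\|_2+\|BS\|_2\lesssim\beta:=(\delta^2+\delta/c)^{1/2}\le\sqrt{2\delta\omega}. \tag{3.3}$$

Let $X'$ be the output of (2.1) with $k_s=r$ and $\mu=0$. Define $F$ and $\xi$ by
$$F(X)=\mathcal P_X(N)=PN+P^\perp NQ,\qquad X'=X+F(X)+\xi .$$
The next lemma shows that $\xi$ has a much smaller mean than the step, although $\xi$ itself may be much larger.

**Lemma 2.** *Use the same $S$ for $X$ and $\tilde X$, and let $\mathbf 1$ indicate that it is good for both.*

*(a) $\|F(X)-F(\tilde X)\|_F\lesssim\delta\rho$. If $S$ is good for $X$, then $X'$ has rank $r$ and $\|X'-X\|_F\lesssim\beta$.*

*(b) $\|\mathbb E\,\mathbf 1(\xi-\tilde\xi)\|_F\lesssim\delta\sqrt\omega\,\rho$ and $\mathbb E\,\mathbf 1\|\xi-\tilde\xi\|_F^2\lesssim\delta\omega\rho^2$.*

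*(c) For every row $i$,*
$$|\mathbb E\,\mathbf 1\xi_i|\lesssim\delta\sqrt{\omega/n},\qquad \mathbf 1|X'_i-X_i|\lesssim\omega/\sqrt n,\qquad \mathbb E\,\mathbf 1|X_i'-X_i|^2\lesssim\delta\omega/n .$$

*(d) If $S$ is good for $X$ and $\mu\le2\delta$, then $X^+$ has rank $r$, and $X^+-X'$ has Frobenius norm $\lesssim\mu$ and rows of norm $\lesssim\mu/\sqrt n$.*

*Proof.* Assume that $S$ is good for both matrices. Put
$$\hat\rho=\rho+\|\Delta S\|_F+\delta^{-1/2}\|(N-\tilde N)S\|_F+\omega^{-1/2}\|Q(\Pi-I)Q-\tilde Q(\Pi-I)\tilde Q\|_F .$$
For a fixed matrix $Z$ we have $\mathbb E\|ZS\|_F^2=\|Z\|_F^2$ and
$$\mathbb E\|Q(\Pi-I)Z\|_F^2\le\frac nc\sum_j|K_j|^2|Z_j|^2\lesssim\omega\|Z\|_F^2 .$$
With (2.2) and (3.1) this gives $\mathbb E\hat\rho^2\lesssim\rho^2$.

Write $Z=\mathcal O(z)$ if $\|Z\|_2+\|\tilde Z\|_2\lesssim z$ and $\|Z-\tilde Z\|_F\lesssim z\hat\rho$. These bounds multiply under matrix products. The matrices $X$, $XS$, $X^\dagger$, $P$, $Q$ and $QS=X^\dagger XS$ are $\mathcal O(1)$, while $N$ and $NS$ are $\mathcal O(\sqrt\delta)$. By (3.1), (3.2) and $\|N\|_2\lesssim\delta$, the matrices $PN$ and $NQ$ are $\mathcal O(\delta)$, even with $\rho$ in place of $\hat\rho$. This proves the first claim in (a).

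*Step 1: first bounds.* We have $\sigma_r(C)\ge s/5$ and $\sigma_{r+1}(C)\lesssim\beta$. By Wedin's theorem, $P'=H'H'^\top$ satisfies $P'=\mathcal O(1)$ and $\|P'-P\|_2\lesssim\beta$. The increment
$$D=X'-X=(P'-P)X+P'N$$
has rank at most $2r$, norm $\lesssim\beta$, and columns of norm $\lesssim\sqrt{\delta/n}$. This proves (a).

The matrices $X'=P'Y$ and $X'S=P'C$, their pseudoinverses, and the row space projector $Q'$ of $X'$ are all $\mathcal O(1)$. By (2.2),
$$Q'-Q=X'^\dagger(D-DQ)+Q'^\perp D^\top X^{\dagger\top}Q. \tag{3.4}$$
So the columns of $Q'-Q$, and by symmetry its rows, have norm $\lesssim\sqrt{\delta/n}$. In particular $\|Q'(\Pi-I)Q'\|_2\lesssim\sqrt\omega$.

*Step 2: an exact formula.* Let
$$J=(X'S)^\dagger X'=S^\top Q'\Theta,\qquad\Theta=(I+Q'(\Pi-I)Q')^{-1},\qquad A=NSJ .$$
Then $J=\mathcal O(1)$, and the rows of $J$ have norm $\lesssim c^{-1/2}$. Row $i$ of $(N-\tilde N)S$ has at most $m_i$ nonzero entries, so
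$$\|(N-\tilde N)SJ\|_F\lesssim(\delta+1/c)^{1/2}\sqrt\delta\,\hat\rho=\beta\hat\rho .$$
With (3.3) we get $A=\mathcal O(\beta)$.

Since $X'S$ is the truncated SVD of $C$, we have $X'=CJ=XSJ+A$. Thus $P^\perp D=P^\perp A$. Also $P'(N-D)=0$. Therefore
$$D=PN+P^\perp A+R,\qquad R=(P'-P)(N-D)=P(D-N). \tag{3.5}$$
Both $P'-P$ and $N-D$ are $\mathcal O(1)$ and have spectral norm $\lesssim\beta$. Hence $R=\mathcal O(\beta)$ and $D=\mathcal O(\beta)$. Now (2.2) gives $P'-P=\mathcal O(\beta)$, which improves the bound on $R$ to
$$R=\mathcal O(\beta\sqrt\delta)=\mathcal O(\delta\sqrt\omega).$$
Since $\xi=D-F(X)=\mathcal O(\beta)$, the second claim in (b) follows.

*Step 3: the mean.* We have $DS=(P'-P)XS+P'NS=\mathcal O(\sqrt\delta)$. By (3.4), both $Q'-Q$ and $(Q'-Q)S$ are $\mathcal O(\sqrt\delta)$. Consequently $\Theta-I=\mathcal O(\sqrt\omega)$, and
$$J_1:=J-S^\top Q=S^\top(Q'-Q)\Theta+S^\top Q(\Theta-I)=\mathcal O(\sqrt\omega).$$
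The rows of $J_1$ have norm $\lesssim\sqrt{\omega/c}$. By (3.5),
$$\mathbb E\,\mathbf 1\xi=P^\perp NW+\mathbb E\,\mathbf 1R,\qquad W=\mathbb E\,\mathbf 1\big[(\Pi-I)Q+SJ_1\big]. \tag{3.6}$$

The diagonal matrix $\mathbb E\,\mathbf 1(\Pi-I)$ has norm at most $2n^{-29}$. Each index is drawn $c/n$ times on average, so the rows of $W$ have norm $\lesssim\sqrt{\omega/n}$. For any random matrix $Z$, duality and $\mathbb E\Pi=I$ give $\|\mathbb E\,SZ\|_F^2\le\mathbb E\|Z\|_F^2$. Hence $\|W-\tilde W\|_F\lesssim\sqrt\omega\rho$.

Using (3.1) and (3.2) for the middle term, we find that each of
$$(P-\tilde P)NW,\qquad(N-\tilde N)W,\qquad\tilde N(W-\tilde W)$$
has Frobenius norm $\lesssim\delta\sqrt\omega\rho$. This proves (b).

*Step 4: rows.* The first bound in (c) follows from (3.6), since $R=PR$, $P$ is flat, and the rows of $N$ have $\ell_1$ norm $\lesssim\delta$. By (3.5),
$$|D_i|\lesssim(\beta+m_i/c)/\sqrt n .$$
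As $m_i/c\lesssim\omega$ and $\mathbb E\,m_i/c\le2\delta$, the other two bounds follow.

In particular $H'$ is flat. Part (d) now follows from $X^+-X'=-\mu H'\mathrm{Diag}(1/\sigma_t(C))H'^\top X'$. ∎

If $\tilde X=M$ and $S$ is good, then $\tilde X'=M$ and $\tilde\xi=0$. So (b) also bounds $\xi$ itself.

Next we compare $F$ with $\delta f$.

**Lemma 3.** *Let $\Gamma=F(X)-F(\tilde X)-\delta(f(X)-f(\tilde X))$.*

*(a) $\langle\Delta,\Gamma\rangle\le2\delta\rho^2$.*

*(b) $|\langle xy^\top,\Gamma\rangle|\lesssim\delta\sqrt\omega\rho$ for all flat vectors $x,y$.*

*(c) If $\tilde X=M$, then $\|\Gamma\|_F\lesssim\delta\sqrt\omega$ and $|\langle\Delta,\Gamma\rangle|\lesssim\delta\sqrt\omega\rho^2$.*

*Proof.* Taking tensor products of rows shows that
$$|\langle ab^\top,\Xi\circ a'b'^\top\rangle|\le\|\Xi\|_2\Big(\sum_i|a_i|^2|a_i'|^2\Big)^{1/2}\Big(\sum_j|b_j|^2|b'_j|^2\Big)^{1/2}. \tag{3.7}$$
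In particular $\|\Xi\circ ab^\top\|_2\lesssim\delta\sqrt\omega$ for flat $a,b$. Since $F(X)-\delta f(X)=\mathcal P_X(\Xi\circ(M-X))$ has rank at most $2r$, the first claim in (c) follows.

Next,
$$\Gamma=-\mathcal P_X(\Xi\circ\Delta)+(\mathcal P_X-\mathcal P_{\tilde X})(\Xi\circ(M-\tilde X)),$$
and the second term has Frobenius norm $\lesssim\delta\sqrt\omega\rho$. The matrix $\mathcal P_X(xy^\top)$ has flat factors and $\Delta$ has rank at most $2r$. This gives (b).

We have $P^\perp\Delta Q^\perp=(P^\perp\Delta\tilde K)(Q^\perp\tilde K)^\top$, where both factors are flat and have Frobenius norm $\lesssim\rho$. By (3.1) and (3.7), its inner product with $\Xi\circ\Delta$ is $\lesssim\delta\sqrt\omega\rho^2$ in absolute value. Thus
$$|\langle\Delta,\Gamma\rangle+\langle\Delta,\Xi\circ\Delta\rangle|\lesssim\delta\sqrt\omega\rho^2 .$$
Since $\Xi_{ij}\ge-\delta$, we obtain (a).

If $\tilde X=M$, rewrite (3.1) as
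$$\Delta=(aK^\top V)V^\top+Ub^\top+a\big((I-VV^\top)K\big)^\top .$$
Both factors of the last term are flat and have Frobenius norm $\lesssim\rho$. Expand $\langle\Delta,\Xi\circ\Delta\rangle$. The pairings of the first two terms with themselves are bounded by (2.3), and all other pairings by (3.7). Each is $\lesssim\delta\sqrt\omega\rho^2$. ∎

## 4 Row norms and Bregman distances

Put
$$k_1=(L^{24}+1)\ell,\qquad k_2=\lceil12\delta^{-1}\log n\rceil .$$
Then $\delta\ell\le2L^6s$, $\delta k_1\le4L^{-10}$ and $\delta k_2\le13L$. Let $T$ be the first $k$ for which $X^k$ is not regular.

We discard an event of probability at most $n^{-9}$, outside which the following hold:

- The matrices $H_0,K_0$ have rows of norm at most $L/\sqrt n$, and $\|U^\top H_0\|_F^2+\|V^\top K_0\|_F^2\lesssim1/n$. This is concentration on the sphere.
- Every dither satisfies $\|G\|_F\le2n$.
- Every sketch drawn at an iteration $k<\min\{T,n^{10}\}$ is good for $X^k$.

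In martingale arguments, increments are multiplied by the indicator of a good sketch, and the process is stopped at $T$ or at the first failure of these conditions.

For $k<\min\{T,n^{10}\}$ we have
$$X^{k+1}=X^k+F(X^k)+\xi^k+\varepsilon^k,\qquad\sum_k\|\varepsilon^k\|_F\lesssim\omega, \tag{4.1}$$
where $\varepsilon^k$ accounts for shrinkage and dither.

**Lemma 4.** *With probability at least $1-n^{-10}$, all rows and columns of $X^k$ have norm at most $L^2/(2\sqrt n)$ for $k\le\min\{T,k_2\}$.*

*Proof.* In (2.1) a contraction acts on each column of $Y$, so
$$|X^+e_j|^2\le|Ye_j|^2\le|Xe_j|^2+|Be_j|^2\le|Xe_j|^2+2\delta L^2/n .$$
For the rows, use $X=XQ$ and $F(X)Q=NQ$ to get
$$\langle X_i,F(X)_i\rangle=\sum_{j:(i,j)\in\Omega}X_{ij}(M_{ij}-X_{ij})\le\tfrac14|B_i|^2 .$$
This holds however $X$ depends on $\Omega$.

By Lemma 2(c), the increment $\mathbf 1(|X'_i|^2-|X_i|^2)$ therefore has conditional mean at most $2\delta L^2/n$. Its size is $\lesssim\omega/n$ and its second moment is $\lesssim\delta\omega/n^2$. By Freedman's inequality and a union bound, the accumulated fluctuation is at most $1/n$ in every row.

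By Lemma 2(d), shrinkage and dither add at most $1/n$ to any squared norm in total. All squared norms are thus at most $30L^3/n\le L^4/(4n)$. ∎

We call a scalar or matrix valued function $\phi$ *smooth* if, for rank $r$ matrices $X,X'$ with $\sigma_r\ge s/8$ and Frobenius norm at most $2L^2$,
$$\|\phi(X')-\phi(X)-\phi'_X(X'-X)\|_F\lesssim\|X'-X\|_F^2,$$
where $\phi'_X$ is a linear map of norm $\lesssim1$.

By (2.2), the maps $P$, $Q$ and $X^\dagger$ are smooth. So is $\phi(X)=\sum_{i\le r}\chi(\sigma_i)$ whenever $\chi$, $\chi'$ and the Lipschitz constant of $\chi'$ are $\lesssim1$ on $[s/8,2L^2]$. To see this, extend $\chi$ to an even function vanishing near zero, and recall that Lipschitz functions of symmetric matrices are Lipschitz in the Frobenius norm. For such $\phi$,
$$\phi'_X(f(X))=\sum_i\chi'(\sigma_i)(d_i-\sigma_i),\qquad d_i:=h_i^\top Mq_i. \tag{4.2}$$

**Lemma 5.** *Let $\phi$ be smooth; it may depend on $X^0$. With probability at least $1-s^3$, for all $j\le k\le\min\{T,k_2\}$,*
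$$\Big\|\phi(X^k)-\phi(X^j)-\delta\sum_{l=j}^{k-1}\phi'_{X^l}(f(X^l))\Big\|_F\le s^{20}.$$

*Proof.* Sum (4.1) over at most $13L/\delta$ steps. The quadratic remainders total $\lesssim\omega$ by Lemma 2(a). Replacing $F$ by $\delta f$ costs $\lesssim\sqrt\omega$ by Lemma 3(c). By Lemma 2(b), the conditional means of $\phi'_{X^l}(\xi^l)$ total $\lesssim\sqrt\omega$, and the remaining martingale has second moment $\lesssim\omega$. Doob's inequality completes the proof. ∎

For $\Lambda\in\partial\|M\|_*$, the Bregman distance of $X$ from $M$ is
$$\mathcal D_\Lambda(X)=\|X\|_*-\langle\Lambda,X\rangle=\sum_i\sigma_i(1-h_i^\top\Lambda q_i).$$
The vector field $f$ comes from a nonconvex problem and contains no shrinkage. Nevertheless it increases none of these distances.

**Lemma 6.** *For every $X$ of rank $r$ and every $\Lambda\in\partial\|M\|_*$, we have $(\mathcal D_\Lambda)'_X(f(X))\le-\mathcal D_\Lambda(X)\le0$.*

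*Proof.* Since $\langle\Lambda,M\rangle=\|M\|_*$,
$$\langle HK^\top-\Lambda,f(X)\rangle=-\mathcal D_\Lambda(X)+\langle HK^\top+P^\perp\Lambda Q^\perp,M\rangle-\|M\|_* .$$
The matrix $HK^\top+P^\perp\Lambda Q^\perp$ has spectral norm at most one, so the last two terms have a nonpositive sum. ∎

We use the two subgradients
$$\Lambda_0=UV^\top,\qquad\Lambda_1=UV^\top+(I-UU^\top)H_0K_0^\top(I-VV^\top).$$
Let $\psi_t(X)=\sum_{i\le r}(t-\sigma_i)_+^2$. Let $\mathcal E$ be the event that Lemma 4 holds and that Lemma 5 holds for
$$\mathcal D_{\Lambda_0},\quad\mathcal D_{\Lambda_1},\quad\psi_s,\quad\psi_{L^3s},\quad\textstyle\sum_i\sigma_i^{-1},\quad P,\quad Q,\quad X^\dagger .$$
Its probability is at least $1-9s^3$.

Initially $\mathcal D_{\Lambda_0}\le2Ls$ and $\mathcal D_{\Lambda_1}\lesssim1/n$. So on $\mathcal E$, for $k<T$ and $k\le k_2$,
$$\mathcal D_{\Lambda_0}(X^k)\le3Ls,\qquad\mathcal D_{\Lambda_1}(X^k)\le2s^{20}.$$
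The first bound gives
$$\|P^\perp U\|_F^2=\sum_i(1-|U^\top h_i|^2)\le6Ls/\sigma_r(X^k). \tag{4.3}$$
Both $|\Lambda_1q_i-h_i|^2$ and $|\Lambda_1^\top h_i-q_i|^2$ are at most $2(1-h_i^\top\Lambda_1q_i)$. So the second bound gives
$$\|\Lambda_1K-H\|_F\le s^9,\qquad\|\Lambda_1^\top H-K\|_F\le s^9. \tag{4.4}$$
Finally $M=U\Sigma U^\top\Lambda_1=\Lambda_1V\Sigma V^\top$, and (4.4) yields
$$d_i+s^9\ge\max\{|M^\top h_i|^2,\ |Mq_i|^2,\ |U^\top h_i|^2/L\}. \tag{4.5}$$

By (4.2) and (4.5), small singular values cannot collapse quickly. By (4.3), the column space is nearly correct once all singular values are well above $s$. It remains to show that they all grow.

## 5 Convergence results

Put
$$\alpha(X)=\|X^\dagger M\|_2+\|MX^\dagger\|_2,\qquad\eta=L^{-8}.$$
For $1\le w\le L^{24}$, *window* $w$ consists of the indices $w\ell\le k<(w+1)\ell$. Let $X_*$ denote its first iterate before the dither is added.

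**Definition 2.** A window is *unstable* if $X_*$ is regular and
$$\lambda:=\|M_{X_*}\|_2\|X_*^\dagger\|_2\ge1/(4L^4s).$$
It is *frozen* if its iterates are regular, its sketches are good, $\delta\sum_k\alpha(X^k)\le\eta$ over the window, and throughout the window
$$\|M_{X^k}-M_{X_*}\|_2+s\|(X^k)^\dagger-X_*^\dagger\|_2\le20\eta. \tag{5.1}$$

**Lemma 7.** *Conditionally on the past, an unstable window is frozen with probability at most $s^2$.*

*Proof.* Let $u,v$ be leading singular vectors of $M_{X_*}$, and let $h,q$ be the $r$th singular vectors of $X_*$. All four are flat; for $u,v$ this uses $\|M_{X_*}\|_2\ge1/(16L^4)$. Consider
$$\mathcal H(Z)=X_*^{\dagger\top}Z^\top M_{X_*}+M_{X_*}Z^\top X_*^{\dagger\top}.$$
This operator is self-adjoint. It exchanges the blocks $P_*^\perp ZQ_*$ and $P_*ZQ_*^\perp$ and annihilates the other two, so its norm is $\lambda$. The unit matrix $E=(uq^\top+hv^\top)/\sqrt2$ satisfies $\mathcal H(E)=\lambda E$.

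Form a second run by replacing the coordinate $g=u^\top Ge_r$ of the dither with an independent copy $\tilde g$. Keep the rest of $G$ and all sketches. Given these shared variables, the two runs are independent and identically distributed. By Jensen's inequality it suffices to show that both are frozen with probability at most $s^4$.

Condition on the two dithers. Except with probability $1/n$, we have $|g-\tilde g|\ge1/n$. Count iterations from the start of the window, and let $\Delta_k$ be the difference between the runs. Then $\Delta_0=n^{-10}(g-\tilde g)uq^\top$.

By (2.2),
$$f(X)-f(\tilde X)=-\Delta+\tilde X^{\dagger\top}\Delta^\top M_X+M_{\tilde X}\Delta^\top X^{\dagger\top}+\tilde P^\perp(\Delta X^\dagger M+M\tilde X^\dagger\Delta)Q^\perp .$$
As long as neither run has violated the conditions for being frozen, this identity and Lemma 3(a),(b) give
$$\begin{aligned}
\langle\Delta_k,F(X^k)-F(\tilde X^k)\rangle&\le(\delta\lambda+b_k)\|\Delta_k\|_F^2,\\
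|\langle E,F(X^k)-F(\tilde X^k)\rangle-\delta\lambda\langle E,\Delta_k\rangle|&\le b_k\|\Delta_k\|_F .
\end{aligned}\tag{5.2}$$
Here $b_k=C\delta(1+\alpha(X^k)+\alpha(\tilde X^k)+\eta/s)$, and
$$\sum_kb_k\le C(2L^6s+2\eta+2L^6\eta)\le1/L .$$

Let $\theta=1+\delta\lambda$ and $z_k=\theta^{-k}\Delta_k/\|\Delta_0\|_F$. Stop when either run violates a condition for being frozen, or when $\|z_k\|_F>2$. Write $z_{k+1}=z_k'+y_k$, where $y_k$ contains the $\xi$ and $\varepsilon$ terms of (4.1). By (5.2) and Lemma 2(a),
$$\|z_k'\|_F^2\le\|z_k\|_F^2+12b_k,\qquad|\langle E,z_k'-z_k\rangle|\le2b_k .$$

There is no further dither inside the window. The shrinkage terms in the $y_k$ total $\lesssim n^{11}e^{-\ell/L}\le\omega$, because $\ell\ge L^6$. By Lemma 2(b), the other terms have conditional mean $\lesssim\delta\sqrt\omega$ and second moment $\lesssim\delta\omega$.

By the inequalities of Doob and Markov, except with probability $s^5$, all partial sums of $\langle z_k',y_k\rangle$, $\langle E,y_k\rangle$ and $\|y_k\|_F^2$ are at most $1/L$ in absolute value. In that case, up to the stopping time,
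$$\|z_k\|_F^2\le1+15/L,\qquad|\langle E,z_k\rangle|\ge1/\sqrt2-3/L\ge1/2 .$$
If both runs were frozen, the process would never stop, and
$$\|\Delta_{\ell-1}\|_F\ge\tfrac12n^{-11}\theta^{\ell-1}\ge\tfrac12n^{-11}e^{L^2/10}>2L^2 .$$
Two regular matrices cannot be this far apart. So both runs are frozen with probability at most $s^5+1/n\le s^4$. ∎

**Lemma 8.** *With probability at least $1-s/2$, we have $T>k_2$, and $\|P^\perp U\|_2\le1/2$ at every iterate $X^k$ with $k_1\le k\le k_2$.*

*Proof.* Assume that $\mathcal E$ holds and that no window is both unstable and frozen. By Lemma 7, this fails with probability at most $9s^3+L^{24}s^2\le s/2$.

*Step 1: no collapse.* By (4.2) and (4.5), $(\psi_s)'_X(f(X))\le4Ls^2$ along the run. Hence, for $k\le\min\{T,k_1\}$,
$$\psi_s(X^k)\le16L^{-9}s^2+s^{20}\le s^2/4 .$$
Thus $\sigma_r(X^k)\ge s/2$. Together with Lemma 4 this shows that $T>k_1$, and that the matrix $X_*$ of every window is regular.

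*Step 2: some window is frozen.* Lemma 5, applied to $\sum_i\sigma_i^{-1}$, gives
$$\delta\sum_{k<k_1}\sum_i\frac{d_i}{\sigma_i^2}\le\frac rs+\delta k_1\frac{2r}s+s^{20}\le\frac{2L}s .$$
By (4.5), $\alpha(X^k)^2\le4\sum_i(d_i+s^9)/\sigma_i^2$. Therefore $\delta\sum_{k<k_1}\alpha(X^k)^2\le9L/s$. By the Cauchy–Schwarz inequality, one of the $L^{24}$ windows satisfies
$$\delta\sum_k\alpha(X^k)\le\Big(2L^6s\cdot\frac{9L}{sL^{24}}\Big)^{1/2}\le\eta .$$

By (2.2), the derivatives of $P$ and $Q$ in the direction $f(X)$ have spectral norm at most $2\alpha(X)$. The derivative of $X^\dagger$ has spectral norm at most $\|X^\dagger\|_2(3\alpha(X)+1)$. Lemma 5 now gives (5.1). This window is therefore frozen, and so it is not unstable.

*Step 3: all singular values grow.* The window contains an iterate $X=X^{k_*}$ with $\alpha(X)\le\eta/(L^6s)$. Suppose that $\sigma_r(X)<L^3s$. Then
$$|U^\top h_r|\le L|M^\top h_r|\le L\sigma_r(X)\alpha(X)\le L^{-10}.$$
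Since $U^\top H$ is square, there is a unit vector $x$ in the range of $U$ with $|H^\top x|\le L^{-10}$.

Put $y=\Lambda_1^\top x=VU^\top x$. By (4.4), $|K^\top y|\le2L^{-10}$, while $x^\top My\ge1/L$. Thus $\|M_X\|_2\ge1/L-3L^{-10}$. By (5.1),
$$\|M_{X_*}\|_2\ge\frac1{2L},\qquad\|X_*^\dagger\|_2\ge\frac1{2L^3s}.$$
The window would then be unstable. Hence $\sigma_r(X^{k_*})\ge L^3s$.

*Step 4: they remain large.* While $\sigma_r(X^k)\ge L^3s/2$, (4.3) gives $\|P^\perp U\|_F^2\le12/L^2$. Then (4.5) gives $d_i\ge1/(2L)\ge L^3s$ for all $i$. By (4.2), the derivative of $\psi_{L^3s}$ in the direction $f$ is nonpositive.

By induction and Lemma 5, $\sigma_r(X^k)\ge L^3s-s^{10}$ for $k_*\le k\le\min\{T,k_2\}$. Together with Lemma 4 this proves both claims. ∎

We can now prove the main result.

**Theorem 1.** *Under Assumption A, with probability at least $1-s$, the iterates of FPCA with a random start and dither satisfy*
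$$\|X^k-M\|_F\le s^{-2}e^{-\delta k/4}\qquad\text{for all }0\le k\le n^{10}.$$

*Proof.* Let $X$ be regular with $\|P^\perp U\|_2\le1/2$, and put $\Delta=X-M$. Since $P^\perp\Delta Q^\perp=P^\perp UU^\top\Delta Q^\perp$,
$$\langle\Delta,f(X)\rangle=-\|\mathcal P_X\Delta\|_F^2\le-\tfrac34\|\Delta\|_F^2 .$$
Lemmas 2(a),(b) and 3(c), with $\tilde X=M$, then give $\mathbb E\,\mathbf 1\|X'-M\|_F^2\le(1-\delta)\|\Delta\|_F^2$. By Lemma 2(d),
$$\mathbb E\,\mathbf 1\|X^+-M\|_F^2\le(1-\delta/2)\|\Delta\|_F^2+s^{-C}\mu^2/\delta. \tag{5.3}$$

No dither is added from iteration $k_1$ on. Consider
$$Z_k=(1-\delta/2)^{k_1-k}\|X^k-M\|_F^2,\qquad k\ge k_1 .$$
Stop this process at the first iterate that is irregular or has $\|P^\perp U\|_2>1/2$, and set it to zero after a bad sketch.

With these weights, the last terms in (5.3) have a deterministic bound whose sum is at most one, because $\mu_k\le2\delta e^{-k/L}$. If $X^{k_1}$ is regular, then $Z_{k_1}\le4L^4$. The maximal inequality for nonnegative supermartingales shows that $\sup_kZ_k\le s^{-4}/2$, except with probability $s^3$.

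The asserted bound therefore holds from $k_1$ up to and including the stopping index. For $k\le k_1$ it follows from regularity.

By Lemma 8, the process does not stop at any $k\le k_2$. For $k\ge k_2$, the bound gives $\|X^k-M\|_F\le n^{-2}$. This implies that $X^k$ is regular and that $\|P^\perp U\|_2\le Ln^{-2}$. So the process does not stop later either. The failure probabilities add up to less than $s$. ∎

**Remarks.**

1. With $s=L^{-40}$, the theorem applies to $nL^{C}$ entries and $L^{C}$ columns per iteration, where $C=40C_0$, provided that $n\ge L^{2C}$.
2. For $r\ge2$ some finite horizon is necessary. In each iteration all $c$ indices coincide with probability $n^{1-c}$, which leaves an iterate of rank at most one.
3. The choice $S=I$, $c=n$ has every property of $S$ that we used. So the theorem also holds with an exact truncated SVD.

## 6 The zero starting point

The experiments in [1] start from $X^0=0$. We show that for small $\delta c$, nearly every sketch then erases the progress made so far.

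**Theorem 2.** *Suppose that Assumption A holds and $\delta c\le L^{-13}$. Run (2.1) from $X^0=0$ with any adaptive choice of $\mu\ge0$ and $k_s\le L$. An arbitrary matrix of Frobenius norm at most $\delta$ may be added after each iteration. With probability at least $1-n^{-9}$,*
$$\|X^k\|_F\le L^3\delta\qquad\text{for all }k\le n^{10}.$$
*In particular, the relative error stays above $1-L^3\delta$.*

*Proof.* Write $Y=B+Z$ with $Z=X-P_\Omega(X)$. Since $\|H'^\top B\|_F\le2\sqrt L\,\delta$, the next iterate has norm at most
$$2\sqrt L\,\delta+\|H'^\top Z\|_F+\delta. \tag{6.1}$$
So no iteration increases $\|X\|_F$ by more than $L\delta$.

Suppose that $\|X\|_F\le L^3\delta$. The quantity $\|BS\|_F^2$ is a sum of $c$ independent terms, each at most $2\delta L^2/c$, and has mean at least $\delta/2$. By Bernstein's inequality and (3.3), except with probability $2n^{-30}$,
$$\sigma_L(BS)^2\ge\frac{\|BS\|_F^2-L\|BS\|_2^2}{c}\ge\frac\delta{8c}.$$
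Moreover,
$$\mathbb E\|ZS\|_F^2\le L^6\delta^2,\qquad\mathbb E\|C^\top Z\|_F^2=\|Y^\top Z\|_F^2\le4L^{12}\delta^4 .$$
Since $\delta c\le L^{-13}$, Markov's inequality shows that with probability at least $1/2$ we have both
$$\sigma_L(C)\ge\tfrac18\sqrt{\delta/c}\qquad\text{and}\qquad\|C^\top Z\|_F\le\tfrac18\delta\sqrt{\delta/c}.$$
In that case $\|H'^\top Z\|_F\le\|C^\top Z\|_F/\sigma_L(C)\le\delta$. By (6.1), the next iterate has norm at most $L\delta$.

For the norm to exceed $L^3\delta$, this reset must fail in $L^2$ consecutive iterations. That happens within $n^{10}$ iterations with probability at most $n^{10}2^{-L^2}$. ∎

The number of columns used in [1] is $c=2r_m-2$, where $r_m=\lfloor n-\sqrt{n^2-|\Omega|}\rfloor$.

**Corollary 1.** *Let $M$, $L$ and $\Omega$ be as in Assumption A, let $n\ge C_0$, and take $c=2r_m-2$ and $s=L^{-40}$. Write $p=\delta n^2$. For an absolute constant $C$, each of the following holds with probability at least $1-2s$.*

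*(a) If $nL^C\le p\le n^2L^{-C}$, then FPCA with a random start and dither converges as in Theorem 1.*

*(b) If $nL^C\le p\le n^{3/2}L^{-7}$, then FPCA started from zero with $k_s\le L$ stagnates as in Theorem 2.*

*Proof.* By Bernstein's inequality, $\delta n/2\le c\le2\delta n$ with probability at least $1-n^{-10}$. Both proofs were conditional on $\Omega$, so $c$ may depend on $|\Omega|$. With $C=40C_0+1$, Assumption A holds in both ranges. In (b) we also have $\delta c\le2p^2/n^3\le L^{-13}$. ∎

## 7 Conclusions and discussions

For sparse samples of incoherent, well-conditioned matrices of low rank, the behaviour of FPCA depends on how it is started. From zero, with the published number of columns and a small truncation rank, it stagnates up to about $n^{3/2}$ samples. With the true rank, a random start and a very small dither, the same iteration recovers the matrix from a nearly linear number of entries, and polylogarithmically many columns per iteration suffice.

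The powers of $L$ in our theorems are large, and we have not tried to reduce them. They do not cover the matrix sizes tested in [1]. We also make no claim of speed, since step size one needs on the order of $1/\delta$ iterations per digit of accuracy.

The dither is used only in Lemma 7. We expect that the randomness of the start alone is enough, but have not proved this. Convergence under the adaptive rank rule of [1], and convergence with noisy observations, also remain open.
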